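\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[numbers, comma]{natbib}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Pol}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}[1]{\textit{#1}}

\title{Feedback in Dynamic Contests:\\ A Short Proof of Irrelevance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel, Yan, and Zeidel consider a two-player, two-stage all-pay auction for a prize of known common value. They prove that the players and the auctioneer all earn zero in every sequential equilibrium with deterministic stage 1 bids, whenever feedback is given by a partition of the bids in which each signal has a cheapest bid. We give a short, self-contained proof that does not solve for the equilibrium. Averaging over one family of stage 2 deviations shows that the players' payoffs satisfy $u_1^2+u_2^2\leq 0$. With deterministic stage 1 bids, the argument needs only Nash equilibrium, and covers every partition as well as rank feedback. For measurable partitions with cheapest bids, it also covers randomized stage 1 bids.
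\end{abstract}

\section{Introduction}

Competitors in a patent race or a tournament usually spend their resources gradually, and learn something about each other along the way. An organizer who controls this information might hope to use it to raise total spending. \citet{goel2025} identify a benchmark in which this is impossible. Two players bid twice for a prize that both value at one, all bids are paid, and the larger total wins. Between the stages, each player is told which cell of a fixed partition contains her opponent's first bid. If every cell has a smallest element, then in every sequential equilibrium with deterministic stage 1 bids, the two players and the auctioneer all have expected payoff zero.

Their proof of this \df{irrelevance result} goes through a classification of equilibrium outcomes. It restricts beliefs off the equilibrium path, defines Cheapest Signal Equilibria, and shows that these account for all the outcomes in question. Most of the weight is carried by a result quoted from earlier work: the all-pay auction with head starts has a unique equilibrium, of a known form.

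In this paper, we prove the theorem with neither the classification nor the uniqueness result. We give each player a family of stage 2 deviations indexed by $t\in[0,1]$. Deviation $t$ earns at most $1-t$, and it cannot earn more than the equilibrium payoff $u_i$. Yet, averaged over $t$ and summed over the players, the deviations earn at least $u_1+u_2$. These facts leave no room for a positive payoff. The proof uses no outside result on auctions, and involves no analysis of the atoms or supports of the bid distributions.

The argument also proves more. When stage 1 bids are deterministic, it applies to all Nash equilibria, under any partition and under rank feedback. When the partition is measurable and has cheapest bids, it applies to Nash equilibria with randomized stage 1 bids, which the original theorem does not cover.

\subsection*{Literature review}

The model and the theorem are due to \citet{goel2025}, and theirs is the only proof of it that we know. For the single-stage auction, see \citet{baye1996} and \citet{barut1998}. \citet{konrad2002} and \citet{siegel2014} solve auctions with head starts. Our deviations are modeled on their solution: when $t$ is uniform, each has the distribution recorded in \cite[Lemma 2]{goel2025}. We do not use the fact that these distributions form an equilibrium, or that there is no other. \citet{siegel2009} gives a formula for payoffs in all-pay contests that does not require solving for equilibrium, and \citet{pastine2023} extend it to constrained bids. Applying such a formula to stage 2 would move the work into its proof, which in \cite{siegel2009} proceeds through several lemmas on ties and extreme bids.

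The closest work in method is \citet{pavlov2023}. He shows that in the static complete-information auction with two bidders and no reserve price, all correlated equilibria give the Nash payoffs. We recall from that work the idea of letting each bidder deviate to a uniform bid and adding the two incentive constraints. It is related to the strategically zero-sum games of \citet{moulin1978}, and uniform deviations are also standard in the study of the price of anarchy (\citet[Section 4.3]{roughgarden2017}). The static deviation does not carry over directly to two stages: a player cannot take back her first bid, and changing it may change her opponent's behavior. What we add is a version of the argument that leaves the signals intact.

Section 2 sets up the model, Section 3 gives the proof and its extensions, and Section 4 concludes. The Appendix proves the supplementary propositions, none of which is needed for the theorem.

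\section{Model}

\subsection{Two-stage all-pay auction}

We follow \cite{goel2025}. Each player $i\in\{1,2\}$ chooses a stage 1 bid $b_{i1}\in[0,1]$ and then a stage 2 bid $b_{i2}\in[0,1]$. Moves within a stage are simultaneous. Player $i$'s total bid is $b_i=b_{i1}+b_{i2}$. The prize is worth $1$ and ties are broken evenly, so a total of $y$ against a total of $z$ earns
$$
U(y,z)=\mathbf{1}\{y>z\}+\tfrac12\,\mathbf{1}\{y=z\}-y.
$$

\subsection{Feedback policy}

A \df{feedback policy} is a partition $\Pol$ of $[0,1]$. After stage 1, the cell $\Pol(b_{i1})$ containing each player's bid is announced, and we call it her \df{signal}. The theorem in \cite{goel2025} is stated under the following condition, which we need only in Section \ref{sec:mixed}.

\begin{assumption}
\label{ass:cheapest}
Every cell of $\Pol$ has a smallest element, called its \df{cheapest bid}.
\end{assumption}

\subsection{Equilibrium}

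A \df{strategy} $\beta_i$ consists of a distribution of $b_{i1}$, and a distribution of $b_{i2}$ for each own stage 1 bid and each signal of the opponent. A profile $\beta=(\beta_1,\beta_2)$ is a \df{Nash equilibrium} if neither player can raise her expected payoff by changing her strategy. A sequential equilibrium requires optimality at every decision node, including the first, so its strategy profile is a Nash equilibrium.

As in \cite{goel2025}, an equilibrium is called \df{pure-strategy} if both stage 1 bids are deterministic. Stage 2 bids may be random.

\subsection{Total equilibrium bids}

Under a profile $\beta$, the totals $b_1,b_2$ are random variables. Player $i$'s payoff is $u_i=\E[U(b_i,b_{-i})]$, and the auctioneer's profit is $\pi=\E[b_1+b_2]-1$. Since the prize is always awarded,
\begin{equation}
\label{eq:accounting}
u_1+u_2=\E[1-b_1-b_2]=-\pi.
\end{equation}

\section{Theoretical Results}

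\subsection{Irrelevance result}

The following statement contains Theorem 1 of \cite{goel2025}.

\begin{theorem}
\label{thm:irrelevance}
Under any feedback policy $\Pol$, every Nash equilibrium with deterministic stage 1 bids, and hence every pure-strategy sequential equilibrium, satisfies
$$
u_1=u_2=\pi=0.
$$
\end{theorem}

\subsection{Target deviations}

In the deviations that we use, a player picks a target for her total bid. She bids up to the target if it exceeds both stage 1 bids, and otherwise adds nothing.

\begin{definition}
\label{def:target}
Given $a_1,a_2\in[0,1]$, let $m=\min\{a_1,a_2\}$ and $M=\max\{a_1,a_2\}$. For $t\in[0,1]$, the \df{target deviation} takes player $i$ from the stage 1 bid $a_i$ to the total
$$
y_i(t)=\begin{cases} m+t & \text{if } m+t>M,\\ a_i & \text{otherwise.}\end{cases}
$$
\end{definition}

The required stage 2 bid $y_i(t)-a_i$ lies in $[0,t]$, so it is feasible. We need two inequalities, both of which concern real numbers only.

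\begin{lemma}
\label{lem:target}
For any numbers $b_1\geq a_1$ and $b_2\geq a_2$,
\begin{gather}
U(y_i(t),b_{-i})\leq 1-t \qquad\text{for all $i$ and $t$}, \label{eq:upper}\\
\sum_{i=1}^2\int_0^1 U(y_i(t),b_{-i})\,dt\geq 1-b_1-b_2. \label{eq:lower}
\end{gather}
\end{lemma}

\begin{proof}
If $y_i(t)<m+t$, then $a_i<m+t\leq M$, so $M=a_{-i}\leq b_{-i}$. Thus
$$
\text{either}\quad y_i(t)\geq m+t \qquad\text{or}\qquad y_i(t)<m+t\leq b_{-i}.
$$
Player $i$ pays at least $t$ in the first case and loses in the second, which gives \eqref{eq:upper}.

The same alternative shows that she wins whenever $m+t>b_{-i}$. As $b_{-i}\geq m$, these values of $t\in[0,1]$ have measure at least $1+m-b_{-i}$. The combined payment $y_1(t)+y_2(t)$ equals $2(m+t)$ for $t>M-m$. On $[0,M-m]$ it equals $m+M$, the average of $2(m+t)$ over that interval. Its integral is therefore $\int_0^1 2(m+t)\,dt=2m+1$, and the left side of \eqref{eq:lower} is at least
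\[
(1+m-b_2)+(1+m-b_1)-(2m+1)=1-b_1-b_2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irrelevance}]
Let $a_1,a_2$ be the stage 1 bids and $b_i\geq a_i$ the random equilibrium totals. A player can bid zero in both stages, so $0\leq u_i\leq 1$.

Suppose player $i$ keeps her stage 1 bid and finishes with the total $y_i(t)$. Her opponent's information is unchanged, so she earns $d_i(t)=\E[U(y_i(t),b_{-i})]$. We have $d_i(t)\leq u_i$ by equilibrium and $d_i(t)\leq 1-t$ by \eqref{eq:upper}. Taking expectations in \eqref{eq:lower} and using \eqref{eq:accounting},
\begin{equation}
\label{eq:chain}
u_1+u_2\leq\sum_{i=1}^2\int_0^1 d_i(t)\,dt
\leq\sum_{i=1}^2\int_0^1\min\{u_i,1-t\}\,dt
=u_1+u_2-\frac{u_1^2+u_2^2}{2}.
\end{equation}
Hence $u_1=u_2=0$, and $\pi=0$ by \eqref{eq:accounting}.
\end{proof}

Beliefs off the equilibrium path play no role here. The target deviations are made at an information set on the path, and bidding zero twice earns at least zero whatever a player believes.

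\subsection{Rank feedback}

Under \df{rank feedback}, the players are told who bid more in stage 1, with ties resolved by a coin. This policy is not a partition, and it receives its own analysis in \cite[Proposition 3]{goel2025}. As far as payoffs are concerned, the proof above already covers it.

\begin{proposition}
\label{prop:rank}
Suppose the players receive messages, public or private, whose joint distribution depends only on the stage 1 bids. Then every Nash equilibrium with deterministic stage 1 bids has $u_1=u_2=\pi=0$. In particular, this holds under rank feedback.
\end{proposition}

\subsection{Randomized first stage bids}
\label{sec:mixed}

We return to partitions. When stage 1 bids are random, a player may not know her opponent's bid. She does know the cheapest bid consistent with his signal, and Lemma \ref{lem:target} needs only a lower bound on his total.

For expected payoffs to be defined, we adopt a measurability convention. We call a policy satisfying Assumption \ref{ass:cheapest} \df{measurable} if the map $c(x)=\min\Pol(x)$ is Borel. This includes full feedback, no feedback, and the cutoff policies $\{[0,k),[k,1]\}$. We identify each signal with its cheapest bid, and take strategies to be Borel.

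\begin{proposition}
\label{prop:mixed}
If $\Pol$ satisfies Assumption \ref{ass:cheapest} and is measurable, then every Nash equilibrium, with randomization allowed in both stages, has $u_1=u_2=\pi=0$.
\end{proposition}

\subsection{Equilibrium bidding}

The description of on-path bidding in \cite[Proposition 2]{goel2025}, from which the theorem was first derived, can now be obtained as a consequence. It comes from the case of equality in \eqref{eq:chain}.

\begin{proposition}
\label{prop:bids}
Under any feedback policy $\Pol$, consider a Nash equilibrium with deterministic stage 1 bids, labeled so that $a_1\leq a_2$. Then $a_1=0$, and $a_2$ is the smallest element of $\Pol(a_2)$. Each total $b_i$ equals $a_i$ with probability $a_2$, and is otherwise uniform on $(a_2,1]$.
\end{proposition}

\section{Conclusion}

The irrelevance theorem of \citet{goel2025} follows from two elementary inequalities about a single family of deviations. Because these inequalities hold for every realization of the bids, nothing has to be known in advance about the equilibrium distributions. We have not treated randomized stage 1 bids under rank feedback. In that case, lowering a bid may change what the opponent hears, so the proof of Proposition \ref{prop:mixed} does not apply.

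\begin{thebibliography}{99}

\bibitem[Barut and Kovenock(1998)]{barut1998}
Barut, Y. and D. Kovenock (1998): ``The symmetric multiple prize all-pay auction with complete information,'' \emph{European Journal of Political Economy}, 14, 627--644.

\bibitem[Baye, Kovenock, and de Vries(1996)]{baye1996}
Baye, M. R., D. Kovenock, and C. G. de Vries (1996): ``The all-pay auction with complete information,'' \emph{Economic Theory}, 8, 291--305.

\bibitem[Goel, Yan, and Zeidel(2025)]{goel2025}
Goel, S., Y. Yan, and J. Zeidel (2025): ``Feedback in dynamic contests: Theory and experiment,'' arXiv:2510.23178.

\bibitem[Konrad(2002)]{konrad2002}
Konrad, K. A. (2002): ``Investment in the absence of property rights; the role of incumbency advantages,'' \emph{European Economic Review}, 46, 1521--1537.

\bibitem[Moulin and Vial(1978)]{moulin1978}
Moulin, H. and J.-P. Vial (1978): ``Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon,'' \emph{International Journal of Game Theory}, 7, 201--221.

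\bibitem[Pastine and Pastine(2023)]{pastine2023}
Pastine, I. and T. Pastine (2023): ``Equilibrium existence and expected payoffs in all-pay auctions with constraints,'' \emph{Economic Theory}, 75, 983--1007.

\bibitem[Pavlov(2023)]{pavlov2023}
Pavlov, G. (2023): ``Correlated equilibria and communication equilibria in all-pay auctions,'' \emph{Review of Economic Design}, doi:10.1007/s10058-023-00333-x.

\bibitem[Roughgarden, Syrgkanis, and Tardos(2017)]{roughgarden2017}
Roughgarden, T., V. Syrgkanis, and \'E. Tardos (2017): ``The price of anarchy in auctions,'' \emph{Journal of Artificial Intelligence Research}, 59, 59--101; arXiv:1607.07684.

\bibitem[Siegel(2009)]{siegel2009}
Siegel, R. (2009): ``All-pay contests,'' \emph{Econometrica}, 77, 71--92.

\bibitem[Siegel(2014)]{siegel2014}
Siegel, R. (2014): ``Asymmetric contests with head starts and nonmonotonic costs,'' \emph{American Economic Journal: Microeconomics}, 6(3), 59--105.

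\end{thebibliography}

\appendix

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
The proof of Theorem \ref{thm:irrelevance} uses one property of the feedback: if player $i$ keeps her stage 1 bid, the distribution of $b_{-i}$ is unchanged. This property still holds. The total $y_i(t)$ is a constant that ignores her message, so the deviation again earns $\E[U(y_i(t),b_{-i})]$. The proof never uses independence of $b_1$ and $b_2$, and so it applies as written.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixed}]
Draw all four bids according to the equilibrium, and put $a_i=c(b_{i1})$, so that $b_i\geq a_i$. Define $y_i(t)$ from the random pair $(a_1,a_2)$ as in Definition \ref{def:target}.

For each $t$, player $i$ has the following deviation. She draws $b_{i1}$ as in equilibrium but submits $a_i$. She then reads $a_{-i}$ from her opponent's signal and finishes with the total $y_i(t)$. Since $a_i$ and $b_{i1}$ send the same signal, the joint distribution of $(a_1,a_2,b_{-i})$ is unchanged. The deviation therefore earns $d_i(t)=\E[U(y_i(t),b_{-i})]$, and $d_i(t)\leq u_i$.

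As before, $0\leq u_i\leq 1$. Lemma \ref{lem:target} holds for every realization, and the integrands are bounded and Borel, so taking expectations gives \eqref{eq:chain}. Hence $u_1=u_2=\pi=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bids}]
By Theorem \ref{thm:irrelevance}, $d_i(t)\leq u_i=0$, so \eqref{eq:chain} gives $d_i(t)=0$ for almost every $t$. If $a_1>0$, every $t>1-a_1$ would give $y_i(t)>1$ and hence $d_i(t)<0$. Thus $a_1=0$.

Let $g_i(x)=\E[U(x,b_{-i})]$. Equilibrium gives $g_i\leq 0$ on $[a_i,a_i+1]$. The signals are deterministic, so the totals are independent and $\E[g_i(b_i)]=u_i=0$. Hence $g_i(b_i)=0$ almost surely, and in particular $b_i\leq 1$ almost surely.

For almost every $t\in(a_2,1)$, the equality $d_i(t)=0$ reads $\Pr[b_{-i}\leq t]=t$, because there are only countably many atoms. By right continuity and $b_{-i}\leq 1$, this extends to all $t\in[a_2,1]$. So each total has mass $a_2$ on $[0,a_2]$ and density one on $(a_2,1]$. Player 2's mass on $[0,a_2]$ lies at $a_2$, since $b_2\geq a_2$. It follows that $g_1(x)=-x$ for $0<x<a_2$ and $g_1(a_2)=-a_2/2$. Thus $g_1<0$ on $(0,a_2]$, and player 1's mass on $[0,a_2]$ lies at $0$.

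Finally, suppose $\Pol(a_2)$ contains some $a'<a_2$. Player 2 could bid $a'$ in stage 1, sending the same signal, and finish with a total $x\in(a',a_2)$. She would win with probability $a_2$ and earn $a_2-x>0$, a contradiction.
\end{proof}

\end{document}
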